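\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ksplit}{\kappa_{\mathrm{split}}}
\newcommand{\Zc}{Z_{\mathrm{c}}}
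\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator*{\argmax}{argmax}

\title{Strategyproof RLHF Cannot Pool Its Labelers' Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning from Human Feedback (RLHF) relies on pooling: each labeler sees a small part of the policy space, and the algorithm combines their labels. We prove that strategyproofness rules this out. Consider any algorithm for linear rewards, offline or interactive, under which the $k$ labelers' gains from misreporting sum to at most $\lambda$. Whenever the labelers agree, its return is within $\tilde\cO(\sqrt\lambda)$ of the return of a \emph{sum of $k$ learners that each see one labeler only}. The bound is independent of the dimension and the sample size, it is logarithmic in $k$, and the square root cannot be improved. This lets us determine the coverage that strategyproof offline RLHF requires. Incentives to misreport and suboptimality on agreeing labelers can vanish together if and only if the set of feature occupancies is a Minkowski sum of pieces, each covered by a single labeler. In a generic tabular Markov decision process with one initial state, one labeler must therefore cover all policies. Adaptive queries do not remove the obstacle. If each labeler sees $q$ of $m$ actions, the approximation ratio is $\tilde\cO(q/m+\sqrt\lambda)$ even without any disagreement, whereas a regularized pooled algorithm achieves ratio $1-o(1)$ on the same instances with $q=2$ and $\lambda=\cO(\log m)$.
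\end{abstract}

\section{Introduction}\label{sec:intro}

Preference datasets for RLHF are assembled from many people, each of whom labels few comparisons. No individual's labels determine a good policy, but their union may. Accordingly, guarantees for offline RLHF ask for coverage of the pooled dataset~\citep{zhu2023,zhan2024}.

Labelers who care about the resulting policy may also misreport. \citet{kleine2025} formalized this problem and proposed the Pessimistic Median of MLEs algorithm. When the feature occupancies form a hyperrectangle, they bound labeler $i$'s gain from misreporting by $\tilde\cO(\kappa_i\sqrt{d/n})$. Here $d$ is the dimension, $n$ is the number of comparisons per labeler, and $\kappa_i$ measures how well labeler $i$'s \emph{own} comparisons cover \emph{all} policies. This is far more than pooled coverage. The bound is vacuous when $n<d$, however many labelers there are. Moreover, when all labelers have the same reward, their suboptimality bound grows with the number of labelers, although the total amount of data grows too.

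These features could be artifacts of the median, of pessimism, or of the offline setting. We therefore ask whether \emph{any} algorithm can combine the partial information of many labelers without giving them a reason to lie. We show that the only way to do so is, in effect, to divide the decision among the labelers in advance and to learn each share from its owner's labels alone.

Our contributions are as follows.
\begin{itemize}[leftmargin=12pt]
\item We prove a no-pooling theorem (Theorem~\ref{thm:main}). Let $\lambda$ be the sum of the labelers' maximal gains from misreporting. On agreeing labelers, every algorithm performs like a sum of single-labeler learners, up to an error of $\tilde\cO(\sqrt\lambda)$. The theorem holds for every convex set of feature occupancies and for randomized and interactive algorithms. It has no dependence on $d$ or $n$, and its exponent is optimal (Proposition~\ref{prop:sqrt}).
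\item We introduce \emph{split coverage} and show that it governs strategyproof offline learning of a common reward (Theorem~\ref{thm:split}). In the large-sample limit this gives an exact geometric criterion (Corollary~\ref{cor:iff}). For contextual bandits, autoregressive generation and generic Markov decision processes with tabular rewards, the criterion says that every initial state must be covered in full by one labeler (Theorem~\ref{thm:mdp}).
\item We show that the cost is large, even for interactive algorithms. With $m$ actions and small $\lambda$, finding a good action requires showing $\tilde\Omega(m)$ actions to a single labeler (Theorem~\ref{thm:interactive}). With $\lambda=\cO(\log m)$, one comparison per labeler suffices on the same instances (Proposition~\ref{prop:pooled}). This locates the threshold for pooling up to logarithmic factors.
\end{itemize}

\section{Related Work}

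\paragraph{Coverage in Offline RLHF.}
Without incentives, pessimistic algorithms compete with any policy that the pooled data cover~\citep{rashidinejad2021,zhu2023,zhan2024}. It does not matter which labeler contributed which comparison. We show that under incentive constraints this assignment determines what can be learned. Our upper bound uses the analysis of the maximum likelihood estimator (MLE) by \citet{zhu2023}.

\paragraph{Mechanism Design for RLHF.}
Several mechanisms obtain truthful feedback through payments~\citep{park2024,soumalias2024,sun2024}. We follow the payment-free model of \citet{kleine2025}. Their impossibility result, an approximation ratio of at most $1/k$, concerns labelers whose rewards conflict. Our lower bounds hold on profiles with no conflict and are caused by incomplete individual data. \citet{wojtowicz2026} study strategyproof alignment over a convex set of outcomes when rewards are reported directly, so that coverage plays no role.

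\paragraph{Structure of Strategyproof Rules.}
The theorems of \citet{gibbard1977,gibbard1978} and \citet{hylland1980} describe exactly strategyproof lotteries over finitely many alternatives under ordinality, finite strategy sets or unanimity. \citet{barbera1998} showed that sufficiently smooth strategyproof rules decompose into single-agent rules. Closest to our argument is the work of \citet{chen2026}. For two agents and an exactly strategyproof, unanimous rule on a strictly convex body, they prove that every agent's menu is a Minkowski summand of the body. They project onto planes and use the fact that mixed derivatives vanish where the two reports are not parallel. We start from the same fact. The new ingredients are a four-point identity that assigns complementary summands to the agents, a dimension-free quantitative proof of it for arbitrary convex sets, and a recursion that loses only a factor $\log k$. A quantitative statement is essential for our purpose, because learning from noisy labels yields only approximate strategyproofness.

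Approximate strategyproofness for ordinal voting is studied in~\citep{birrell2011,leung2015}. The observation that insensitive algorithms are approximately truthful is due to \citet{mcsherry2007}, and Proposition~\ref{prop:pooled} is an instance of it.

\section{Problem Formulation}\label{sec:setting}

We consider an episodic Markov decision process (MDP) with initial distribution $\rho$, known transitions, and bounded features $\phi(s,a)\in\R^d$. Labeler $i\in[k]$ has reward $\ip{\theta_i}{\phi(s,a)}$, where $\theta_i\in\Theta=\{\theta:\norm\theta_2\le B\}$. The \emph{feature occupancy} of a policy is $z_\pi=\E_\pi[\sum_h\phi(s_h,a_h)]$, so its return for labeler $i$ is $\ip{\theta_i}{z_\pi}$. We assume only that the set $Z$ of feature occupancies is compact and convex, as it is in every finite MDP. Let $D>0$ bound its Euclidean diameter.

We write $\ball$ for the Euclidean unit ball and $h_K(\theta)=\max_{z\in K}\ip\theta z$ for the support function of a compact set $K$. Support functions add under Minkowski sums $K+K'=\{z+z':z\in K,\,z'\in K'\}$. The letter $C$ denotes absolute constants, and $\tilde\cO$ hides logarithmic factors.

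\paragraph{Algorithms and Strategies.}
A comparison is a pair of trajectories, and we identify it with the difference $x$ of their feature sums. A truthful labeler with parameter $\theta$ follows the Bradley--Terry (BT) model. She prefers the first trajectory with probability $\sig(\ip\theta x)$, independently across comparisons, where $\sig(t)=1/(1+e^{-t})$.

An \emph{RLHF algorithm} poses a bounded number of comparisons to the labelers and outputs a policy. It may randomize, and it may choose each comparison based on all earlier answers. It is \emph{offline} if labeler $i$ receives a fixed list $x_{i1},\dots,x_{in}$. A labeler observes only her own comparisons and answers, and a \emph{strategy} $\sigma$ is any randomized way of answering. We identify $\theta$ with the truthful strategy for $\theta$, and write $z(\sigma_1,\dots,\sigma_k)\in Z$ for the expected feature occupancy of the output.

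\begin{definition}[Total Incentive]\label{def:sp}
An algorithm is $(\varepsilon_1,\dots,\varepsilon_k)$-strategyproof if for all $i\in[k]$, all $\theta_1,\dots,\theta_k\in\Theta$ and all strategies $\sigma$,
\[
\ip{\theta_i}{z(\theta_i,\theta_{-i})}\ \ge\ \ip{\theta_i}{z(\sigma,\theta_{-i})}-\varepsilon_i .
\]
We then say that it has \emph{total incentive} $\lambda=\sum_i\varepsilon_i$. Since the $\varepsilon_i$ are upper bounds, we may assume $\lambda>0$.
\end{definition}

For fixed $k$, we have $\lambda\to0$ exactly when every $\varepsilon_i\to0$, which is the regime of~\citep{kleine2025}. For growing $k$ the sum is the meaningful quantity. One can make every $\varepsilon_i$ small by running a manipulable algorithm on a small random committee, but this only spreads the same total over more people.

Definition~\ref{def:sp} lets a labeler deviate arbitrarily. Among our negative results, only Theorem~\ref{thm:split}(a) uses this. The others remain valid when $\sigma$ ranges over BT strategies, as in the formal definition of~\citep{kleine2025}. In our positive results, the incentive bounds hold against arbitrary strategies of the other labelers too.

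\paragraph{Learning Objective.}
To separate pooling from disagreement, we evaluate an algorithm on profiles where all labelers have the same parameter. Its \emph{consensus return} is
\[
W(\theta)=\ip{\theta}{z(\theta,\dots,\theta)} .
\]
For a nonempty compact set $\Zc\subseteq Z$ of comparator policies, its \emph{consensus suboptimality} is
\[
\eta(\Zc)=\sup_{\theta\in\Theta}\big(h_{\Zc}(\theta)-W(\theta)\big).
\]
Taking $\Zc=Z$ compares with the optimal policy. Taking $\Zc$ to be the policies covered by the pooled data gives the usual goal of pessimistic learning. On these profiles, average and max-min welfare both equal $W(\theta)$, so our lower bounds apply to either objective.

\section{Strategyproof Algorithms Do Not Pool}\label{sec:main}

Any algorithm can be turned into a learner that listens to labeler $i$ alone: we simulate the other labelers with fixed \emph{phantom} parameters. Our main result is that, for suitable phantoms, these $k$ learners add up to the original algorithm.

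\begin{theorem}[No Pooling]\label{thm:main}
There is an absolute constant $C_0\ge2$ such that the following holds. Consider any $(\varepsilon_1,\dots,\varepsilon_k)$-strategyproof RLHF algorithm, let
\begin{equation}\label{eq:Delta}
\Delta=C_0\,\log(2k)\,\sqrt{\lambda BD}\,\log\!\Big(e+\frac{BD}{\lambda}\Big),
\end{equation}
and suppose that $\Delta\le BD$. Then there are a vector $z_0\in\R^d$ and phantom profiles $c^1,\dots,c^k\in\Theta^{k-1}$ with the following properties. Let $z_i(\sigma)=z(\sigma,c^i)$, where $\sigma$ is labeler $i$'s strategy, and let $Z_i$ be the closed convex hull of the points $z_i(\sigma)$. For all $\theta\in\Theta$:
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item each labeler learns her share alone: $\ip\theta{z_i(\theta)}\ge h_{Z_i}(\theta)-\varepsilon_i$;
\item the shares reproduce the return: $\big|W(\theta)-\ip{\theta}{z_0+\sum_i z_i(\theta)}\big|\le\Delta$;
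\item the shares are jointly feasible: $z_0+Z_1+\dots+Z_k\subseteq Z+(2\Delta/B)\,\ball$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Let $g(x,y)$ be the expected outcome for two labelers with parameters $x$ and $y$. We find a single vector $b$ such that, for all $\theta$,
\begin{equation}\label{eq:four}
\ip{\theta}{\,g(\theta,\theta)-g(\theta,b)-g(-b,\theta)+g(-b,b)\,}\approx0 .
\end{equation}
Move $x$ from $\theta$ to $-b$ and $y$ from $\theta$ to $b$ in small steps, and project onto the plane of $\theta$ and $b$. Strategyproofness makes each small mixed difference of $g$ almost orthogonal to both $x$ and $y$. It is therefore almost zero, unless $x$ and $y$ are nearly parallel.

The main difficulty is the corner $(-b,b)$. There both labelers are indifferent to all directions orthogonal to $b$, and $g$ could jump. We choose $b$ along a diameter of the range of $g$, which rules out jumps at $(b,b)$ and $(-b,-b)$. A multiscale argument transfers this control to $(-b,b)$. For $k$ labelers, we split all groups in half simultaneously and apply~\eqref{eq:four} once per level.
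\end{proof}

The phantoms do not depend on $\theta$, so $z_i$ receives no information from any other labeler. The number $BD$ bounds the range of possible returns, so the condition $\Delta\le BD$ excludes only the case where the error exceeds this range. It implies $\lambda\le\sqrt{\lambda BD}\le\Delta$, which we use throughout.

The theorem does not say that the algorithm itself is additive. A majority vote between two policies is not. It says that such interactions between labelers do not help in learning a common reward.

\section{Offline RLHF: Split Coverage and Sum of Shares}\label{sec:offline}

For an offline algorithm, let $\Sigma_i=\frac1n\sum_jx_{ij}x_{ij}^\top$, let $V_i$ be the span of labeler $i$'s comparisons, and let $\Lambda_i=n\Sigma_i+B^{-2}I$. We measure her uncertainty about a compact set $K$ by
\[
\cov_i(K)=\max_{z,z'\in K}\norm{z-z'}_{\Lambda_i^{-1}} .
\]
Smaller values mean better coverage. If $\Sigma_i$ is invertible, then $\cov_i(Z)\le2\kappa_i/\sqrt n$, where $\kappa_i=\max_{z\in Z}\norm z_{\Sigma_i^{-1}}$ is the uniform coverage coefficient of~\citep{kleine2025}.

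\begin{definition}[Split Coverage]
A \emph{split} with slack $\zeta\ge0$ consists of nonempty compact convex \emph{shares} $K_1,\dots,K_k$ whose sum $K=K_1+\dots+K_k$ satisfies $\Zc\subseteq K+\zeta\ball$ and $K\subseteq Z+\zeta\ball$. The split coverage coefficient is
\[
\ksplit(\Zc)=\inf_{\text{splits}}\Big(B\zeta+\sum_{i=1}^k\cov_i(K_i)\Big).
\]
\end{definition}

A split can be chosen before any label is seen. Algorithm~\ref{alg} turns it into a learner.

\begin{algorithm}[t]
\caption{Sum of Shares}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} offline preference data and a split $K_1,\dots,K_k$
\FOR{$i\in[k]$}
\STATE compute the MLE $\hat\theta_i\in\Theta$ from labeler $i$'s labels
\STATE choose $\hat z_i\in\argmax_{z\in K_i}\ip{\hat\theta_i}{z}$
\ENDFOR
\RETURN a policy whose feature occupancy is the point of $Z$ closest to $\hat z_1+\dots+\hat z_k$
\end{algorithmic}
\end{algorithm}

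\subsection{Split Coverage is Necessary and Sufficient}

Let $\gamma$ be the minimum of $\sig'(\ip\theta{x_{ij}})$ over $\theta\in\Theta$ and all comparisons, and put $\Gamma=2\sqrt d/\gamma$.

\begin{theorem}\label{thm:split}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item Every offline algorithm satisfies $\eta(\Zc)+6\Delta\ge\ksplit(\Zc)$, with $\Delta$ as in~\eqref{eq:Delta}.
\item For every split, Sum of Shares satisfies
\[
\varepsilon_i\le\Gamma\cov_i(K_i)+2B\zeta
\qquad\text{and}\qquad
\eta(\Zc)\le\Gamma\sum_i\cov_i(K_i)+2B\zeta .
\]
If $K_1+\dots+K_k\subseteq Z$, the term $2B\zeta$ in the bound on $\varepsilon_i$ can be dropped.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), we use the shares of Theorem~\ref{thm:main}. Labeler $i$ optimizes over $Z_i$ from her own labels with error $\varepsilon_i$, and a two-point test shows that this forces $\cov_i(Z_i)\le4\varepsilon_i$. For (b), a labeler controls only her own share, so up to the slack her gain is at most the estimation error on it.
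\end{proof}

Part (a) says that an algorithm whose suboptimality is well below $\ksplit$ has total incentive $\tilde\Omega(\ksplit^2/(BD))$. One might expect a linear bound, but the square is correct.

\begin{proposition}\label{prop:sqrt}
For every $\delta\in(0,1/6]$ there are a bandit problem with $d=3$, $k=2$, $B=1$ and $D=6$, and an offline algorithm for it, such that $\lambda\le2\delta^2$ and $\eta(Z)\le2\delta^2$ but $\ksplit(Z)\ge\delta/5$. Hence the exponent $1/2$ of $\lambda$ cannot be increased in Theorem~\ref{thm:main} or in Theorem~\ref{thm:split}(a).
\end{proposition}

In the large-sample limit the two bounds meet. Fix the MDP, $k$, and subspaces $V_1,\dots,V_k$. Let $n\to\infty$ in such a way that labeler $i$'s comparisons span $V_i$ and all nonzero eigenvalues of $n\Sigma_i$ tend to infinity. We call $\Zc$ \emph{strategyproofly learnable} if some sequence of offline algorithms has $\max_i\varepsilon_i\to0$ and $\eta(\Zc)\to0$.

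\begin{corollary}\label{cor:iff}
The set $\Zc$ is strategyproofly learnable if and only if there are $z_0\in\R^d$ and compact convex sets $K_i\subseteq V_i$ with
\[
\Zc\ \subseteq\ z_0+K_1+\dots+K_k\ \subseteq\ Z .
\]
\end{corollary}

Without incentives, the pooled MLE learns $Z$ as soon as $Z-Z\subseteq V_1+\dots+V_k$. Strategyproofness thus replaces a condition on linear spans by a condition on Minkowski sums. For example, suppose that there are three responses and three labelers, each of whom compares a different pair many times. Together they determine all reward differences. But a triangle is not a sum of segments, so strategyproof learning is impossible.

\subsection{Markov Decision Processes}

We now evaluate the criterion for tabular MDPs. There are finitely many states, each belonging to one step of the episode, a finite set of at least two actions, and one feature for each state-action pair. For an initial state $s$, meaning one with $\rho(s)>0$, let $Z(s)$ be the set of occupancies when starting from $s$.

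\begin{assumption}[The First Action Matters]\label{ass:first}
For every initial state $s$ and every later state $s'$ reachable from $s$, there are actions $a,a'$ and a deterministic continuation policy $\pi$ with $\Pr(s'\mid s,a,\pi)\ne\Pr(s'\mid s,a',\pi)$.
\end{assumption}

This is vacuous for contextual bandits. It holds for autoregressive generation, where a state records the prompt and the tokens so far. It also holds for almost every transition kernel when each step after the first has at least two states, since the difference of the two probabilities is then a nonzero polynomial in the kernel.

\begin{theorem}\label{thm:mdp}
In a tabular MDP satisfying Assumption~\ref{ass:first}, the set $Z$ is strategyproofly learnable if and only if for every initial state $s$ there is a labeler $i$ with $Z(s)-Z(s)\subseteq V_i$.
\end{theorem}

\begin{proof}[Proof Sketch]
In any Minkowski decomposition of $Z$, some share takes part in the choice of the first action. Its owner must be able to locate the ties between first actions for every reward. This requires knowing the value of every continuation.
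\end{proof}

In other words, the prompts may be divided among the labelers, but the responses to one prompt and the stages of one episode may not. With a single initial state, some labeler needs uniform policy coverage.

\section{Extension to Interactive RLHF}\label{sec:interactive}

An interactive algorithm can use earlier labels to decide what the next labeler sees, for instance by passing on the best response so far. Theorem~\ref{thm:main} covers such algorithms. We apply it to a bandit with one state, $m\ge2$ actions, features $\phi(a)=e_a$, $B=1$ and $D=\sqrt2$. Let
\[
\overline W=\frac1m\sum_{a=1}^mW(e_a).
\]
This is the probability of selecting the right action when all labelers reward the same, uniformly random action. The optimal return is $1$, so $\overline W$ is an upper bound on the worst-case approximation ratio.

\begin{theorem}\label{thm:interactive}
Suppose that an RLHF algorithm never shows more than $q\ge2$ distinct actions to any one labeler. Then, however many comparisons it asks,
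\[
\overline W\ \le\ C\log^2(2k)\Big(\frac qm+\Delta\Big)=\tilde\cO\Big(\frac qm+\sqrt\lambda\Big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We use the polynomial method~\citep{nisan1994}. Reward each action independently with probability $p$. Each single-labeler learner inspects only $q$ rewards, so the sum of their returns is close to a polynomial in $p$ of degree $\cO(\log k)$. By Theorem~\ref{thm:main}, this polynomial is bounded on an interval. Markov's inequality then bounds its derivative at zero, which controls $\overline W$.
\end{proof}

A single labeler who dictates among $q$ fixed actions approaches $\overline W=q/m$ with vanishing incentive. So as $\lambda\to0$, all further labelers together contribute at most a factor $\cO(\log^2k)$. A slightly larger total incentive changes the picture.

\begin{proposition}\label{prop:pooled}
For $k\ge Cm\log m$, there is an algorithm that asks each labeler one comparison and has $\overline W\ge1-2/m$ and $\lambda\le80\log m$.
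\end{proposition}

This algorithm maximizes pooled win rates with KL regularization toward the uniform policy. By Theorem~\ref{thm:interactive}, for $k$ polynomial in $m$, its total incentive is optimal up to logarithmic factors among algorithms with $q=\cO(1)$ and $\overline W\ge1/2$. For $q=2$, $k=\Theta(m\log m)$ and $\lambda\le k^{-2}$, the theorem gives a ratio of $\tilde\cO(1/k)$. Thus the factor $k$ that \citet{kleine2025} attribute to conflicting rewards is also lost, up to logarithms, when everyone agrees.

\section{Discussion}

We have shown that an RLHF algorithm with small total incentive learns a common reward no better than a sum of single-labeler learners. Individual coverage is therefore a requirement of strategyproofness itself. Each labeler must cover her own share of the decision, and in many MDPs a prompt cannot be divided into smaller shares. When labelers give few labels each, the achievable goal is to limit the gain from manipulation, as regularization does, because it cannot be removed.

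Several questions remain. We do not know whether the logarithms in~\eqref{eq:Delta} are necessary. The two parts of Theorem~\ref{thm:split} differ by the estimation factor $\Gamma$, and when the shares overshoot $Z$ the slack enters every labeler's incentive. We have not studied the complexity of finding a good split. Our welfare upper bounds concern agreeing labelers, and disagreement brings the further losses studied in~\citep{kleine2025}. Finally, our proof uses incentive constraints for opposite rewards, so more may be possible when all labelers are known to be similar.

\newpage
\appendix

\section{Proofs}

We use two standard facts about nonempty compact convex sets~\citep{schneider2014}. First, $K\subseteq K'+\zeta\ball$ if and only if $h_K(\theta)\le h_{K'}(\theta)+B\zeta$ for all $\theta\in\Theta$. Second, every bounded sequence of such sets has a subsequence that converges in the Hausdorff metric (Blaschke's selection theorem).

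\subsection{Proof of Theorem~\ref{thm:main}}

We first prove the identity~\eqref{eq:four} on a planar grid, then for two labelers in any dimension, and finally extend it to $k$ labelers.

Let $e(\alpha)=(\cos\alpha,\sin\alpha)$. Fix an integer $N\ge1$, and put $\delta=2^{-N}\pi/2$ and $\T=\delta\mathbb Z/2\pi\mathbb Z$. We view $\T^2$ as a grid in the torus $(\R/2\pi\mathbb Z)^2$. The four points $(\pm\pi/2,\pm\pi/2)$ are called \emph{poles}. The two with equal coordinates are \emph{agreeing}, and the other two are \emph{opposing}. A \emph{box} of radius $r$ is a closed $\ell_\infty$-ball of radius $r$ around a pole. The \emph{oscillation} of a function on a set is its maximum minus its minimum over the grid points of that set.

\begin{lemma}[Planar Identity]\label{lem:planar}
Let $G=(u,w)\colon\T^2\to\R^2$ satisfy, for all $\alpha,\alpha',\beta,\beta'\in\T$,
\begin{equation}\label{eq:IC}
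\ip{e(\alpha)}{G(\alpha,\beta)-G(\alpha',\beta)}\ge-\delta^2,
\qquad
\ip{e(\beta)}{G(\alpha,\beta)-G(\alpha,\beta')}\ge-\delta^2 .
\end{equation}
Suppose that $u$ and $w$ have oscillation at most $1$ on $\T^2$. Suppose also that, for all $r\ge\delta$, the oscillation of $u$ on the box of radius $r$ around either agreeing pole is at most $24r$. Then
\[
\big|u(0,0)-u(0,\tfrac\pi2)-u(-\tfrac\pi2,0)+u(-\tfrac\pi2,\tfrac\pi2)\big|\le CN\delta .
\]
\end{lemma}

\begin{proof}
Let $r_0=2^M\delta$, where the absolute integer $M\ge3$ is chosen at the end of Step~3. Until then, no constant depends on $M$. We may assume $r_0\le1/10$, since otherwise $\delta$ is bounded below by an absolute constant and the claim is trivial. Let $\omega(r)$ be the largest oscillation of $u$ on the four boxes of radius $r$, and define
\[
\cR=\{r_0,2r_0,4r_0,\dots,\pi/2\},
\qquad
X=\sum_{r\in\cR}\frac\delta r\,\big(r+\omega(r)\big).
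\]

\textbf{Step 1 (defects along a line).}
For the horizontal edge from $(\alpha,\beta)$ to $(\alpha+\delta,\beta)$, let $v=G(\alpha+\delta,\beta)-G(\alpha,\beta)$. Its \emph{defect} is $\nu=\ip{e(\alpha+\delta/2)}{v}$. Defects of vertical edges are defined in the same way, using $e(\beta+\delta/2)$. We claim that along any horizontal or vertical grid line,
\begin{equation}\label{eq:defects}
\sum_{\text{all edges}}|\nu|\le C\delta,
\qquad
\sum_{\text{edges in a box of radius }r}|\nu|\le C\delta\,\big(r+\omega(r)\big)\quad(r\in\cR).
\end{equation}
By symmetry we consider a horizontal line. Put $e^\perp=e(\alpha+\delta/2+\pi/2)$ and $\tau=\ip{e^\perp}{v}$. By~\eqref{eq:IC}, we have $\ip{e(\alpha)}v\le\delta^2$ and $\ip{e(\alpha+\delta)}v\ge-\delta^2$. Together these say that
\[
\cos(\delta/2)\,|\nu|\le\delta^2+\sin(\delta/2)\,\tau .
\]
Since $\delta\le1/4$, the number $\tau'=\tau+3\delta$ satisfies $\tau'\ge0$ and $|\nu|\le\delta\tau'$. For any unit vector $\xi$ with $\ip\xi{e^\perp}\ge1/2$, it follows that
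\[
\ip\xi v\ge\tau'/2-3\delta-|\nu|\ge\tau'/4-3\delta,
\qquad\text{so}\qquad
|\nu|\le4\delta\big(\ip\xi v+3\delta\big).
\]
On an arc of length at most $\pi/2$ with midpoint $\alpha_0$, we can use $\xi=e(\alpha_0+\pi/2)$ for every edge, and the terms $\ip\xi v$ telescope. Four such arcs give the first bound in~\eqref{eq:defects}. Within a box of radius $r\le\pi/4$ we have $\xi=\pm(1,0)$, so the sum is at most $4\delta(\omega(r)+6r)$. For $r>\pi/4$ the second bound follows from the first.

\textbf{Step 2 (rectangles).}
For a grid rectangle $R=[\alpha_0,\alpha_1]\times[\beta_0,\beta_1]$ with sides shorter than $2\pi$, let
\[
\Box_Ru=u(\alpha_1,\beta_1)-u(\alpha_0,\beta_1)-u(\alpha_1,\beta_0)+u(\alpha_0,\beta_0).
\]
This quantity is additive over subdivisions of $R$. Let $\dist(\alpha,\beta)$ be the $\ell_\infty$-distance to the nearest pole. Call $R$ \emph{admissible} if all its points, not only its grid points, satisfy
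\[
\dist(\alpha,\beta)\ge r_0/2
\qquad\text{and}\qquad
|\sin(\beta-\alpha)|\ge\dist(\alpha,\beta)/10 .
\]
We claim that
\begin{equation}\label{eq:rect}
|\Box_Ru|\le CX\qquad\text{for every admissible }R.
\end{equation}
Whenever $\sin(\beta-\alpha)\ne0$, we have $(1,0)=P\,e(\alpha)+Q\,e(\beta)$, where
\[
P=\frac{\sin\beta}{\sin(\beta-\alpha)},\quad
Q=\frac{-\sin\alpha}{\sin(\beta-\alpha)},\quad
\partial_\beta P=\frac{-\sin\alpha}{\sin^2(\beta-\alpha)},\quad
\partial_\alpha Q=\frac{-\sin\beta}{\sin^2(\beta-\alpha)} .
\]
Hence, for a single grid cell, with $P$ and $Q$ evaluated at its center,
\begin{equation}\label{eq:cell}
\Box_{\mathrm{cell}}\,u=P\,(\nu_{\mathrm{top}}-\nu_{\mathrm{bottom}})+Q\,(\nu_{\mathrm{right}}-\nu_{\mathrm{left}}).
\end{equation}
Summing over the cells of $R$ expresses $\Box_Ru$ as a linear combination of defects. The coefficient of a boundary edge is $\pm P$ or $\pm Q$ at the adjacent cell. The coefficient of an interior horizontal edge is the difference between the values of $P$ at the two adjacent cells, and likewise with $Q$ for an interior vertical edge.

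Define the \emph{scale} of an edge as the least $r\in\cR$ such that the edge lies in a box of radius $r$. It exists because the boxes of radius $\pi/2$ tile the torus along grid lines. On the cells of $R$ adjacent to an edge of scale $r$, we have $\dist\ge r/4$. For $r=r_0$ this follows from admissibility. For $r>r_0$, an endpoint of the edge has $\dist>r/2$, and $\delta\le r/4$. Thus $|\sin(\beta-\alpha)|\ge r/40$ on these cells. The coefficient of the edge is therefore at most $C/r$ in absolute value on the boundary of $R$, and at most $C\delta/r^2$ in the interior.

The edges of scale $r$ lie in four boxes, each of which meets at most $Cr/\delta$ grid lines. The boundary of $R$ lies on four lines. By~\eqref{eq:defects}, the edges of scale $r$ contribute at most
\[
C\Big(\frac r\delta\cdot\frac\delta{r^2}+\frac1r\Big)\,\delta\big(r+\omega(r)\big).
\]
Summing over $r\in\cR$ proves~\eqref{eq:rect}.

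\textbf{Step 3 (opposing poles).}
We claim that there is an absolute constant $C_1$ with
\begin{equation}\label{eq:omega}
\omega(r)\le C_1(r+X)\qquad\text{for all }r\in\cR.
\end{equation}
This is trivial for $r>1/10$, and at the agreeing poles it holds by assumption. Exchanging the two coordinates preserves the hypotheses and $X$, so it suffices to treat the pole $(-\pi/2,\pi/2)$ for $r\le1/10$. Put $Y=r+X$.

We use the coordinates $(a,c)$ given by $\alpha=-\pi/2+a$ and $\beta=\pi/2-c$. Our pole is now $(0,0)$, the agreeing poles are $(0,\pi)$ and $(\pi,0)$, and $|\sin(\beta-\alpha)|=|\sin(a+c)|$. On the square $[-3r,3r]^2$, dividing~\eqref{eq:IC} by $\cos a$ or $\cos c$ shows the following. A change of the first coordinate, starting from $a$, increases $\tan(a)\,u-w$ by at most $2\delta^2$. A change of the second, starting from $c$, increases $\tan(c)\,u+w$ by at most $2\delta^2$.

Suppose that one coordinate changes within this square and that $G$ moves from $(u,w)$ to $(u',w')$. Applying the preceding inequality in both directions gives
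\begin{equation}\label{eq:w}
|w'-w|\le4r\,|u'-u|+2\delta^2 .
\end{equation}
If the coordinate increases by at least $r$, adding the two inequalities gives
\begin{equation}\label{eq:mono}
u'-u\ge-4\delta^2/r\ge-\delta .
\end{equation}

Let $T_\pm$ be the set of grid points of $[-3r,3r]^2$ with $\pm(a+c)\ge r$. For $(a,c)\in T_+$, consider the rectangles
\[
[a,3r]\times[c,\pi-4r]
\qquad\text{and}\qquad
[3r,\pi-4r]\times[c,3r].
\]
At any point of either one, the sum of the coordinates lies in $[r,\pi-r]$. Let $t\ge r$ be the distance from this sum to $\{0,\pi\}$. One coordinate has absolute value at most $3r$, so $t/2\le\dist\le t+3r\le4t$. Since $\sin t\ge2t/\pi$, both rectangles are admissible. Each has its far side in a box of radius $4r$ around an agreeing pole. By~\eqref{eq:rect},
\[
|u(a,c)-u(3r,c)|\le96r+CX,
\qquad
|u(3r,c)-u(3r,3r)|\le96r+CX .
\]
Together with~\eqref{eq:w}, this shows that on $T_+$ the oscillation of $u$ is at most $CY$ and that of $w$ is at most $CrY$. The rectangles reflected through the origin give the same bounds on $T_-$.

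It remains to compare $T_+$ with $T_-$. Apply the incentive inequalities to the move from $(-r,2r)\in T_+$ to $(-3r,2r)\in T_-$, and to the move from $(2r,-r)\in T_+$ to $(2r,-3r)\in T_-$. Their sum is
\begin{align*}
&\tan(r)\,\big[u(-r,2r)+u(2r,-r)-u(-3r,2r)-u(2r,-3r)\big]\\
&\qquad\le\big[w(2r,-r)-w(-r,2r)\big]+\big[w(-3r,2r)-w(2r,-3r)\big]+4\delta^2 .
\end{align*}
Each bracket on the right compares two points of the same set $T_\pm$, so the right side is at most $CrY$. Dividing by $\tan r\ge r$ and using the oscillation bounds for $u$, we obtain
\[
u(3r,3r)-u(-3r,-3r)\le CY .
\]
By~\eqref{eq:mono}, every value of $u$ on $[-r,r]^2$ lies between $u(-3r,-3r)-2\delta$ and $u(3r,3r)+2\delta$. This proves~\eqref{eq:omega}.

We now substitute~\eqref{eq:omega} into the definition of $X$. Since $|\cR|\le N$ and $\sum_{r\in\cR}\delta/r\le2^{1-M}$,
\[
X\le(1+C_1)N\delta+2^{1-M}C_1X .
\]
Choose $M\ge3$ with $2^M\ge4C_1$. Then $X\le CN\delta$, and so $\omega(r_0)\le CN\delta$.

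\textbf{Step 4 (conclusion).}
The quantity to be bounded is $|\Box_Ru|$ for the square $R=[0,\pi/2]^2$ in the coordinates $(a,c)$. Its corner $[0,r_0]^2$ contributes at most $2\omega(r_0)$. After removing this corner and the square $[\pi/4,\pi/2]^2$, we are left with four grid rectangles. On them $\dist=\max(a,c)\ge r_0$ and $a+c\le3\pi/4$, so they are admissible and contribute at most $CX$.

The remaining square is $[-\pi/4,0]\times[0,\pi/4]$ in the coordinates $(\alpha,\beta)$. In its interior, both $|\sin\alpha|$ and $\sin\beta$ are at most $\sin(\beta-\alpha)$. Thus
\[
|P|,|Q|\le1,\qquad|\partial_\beta P|\le1/\sin\beta,\qquad|\partial_\alpha Q|\le1/|\sin\alpha| .
\]
When we sum~\eqref{eq:cell} over this square, boundary edges have coefficients at most $1$ in absolute value. Interior edges on the lines $\beta=j\delta$ and $\alpha=-j\delta$ have coefficients at most $\pi/j$. By the first bound in~\eqref{eq:defects}, the contribution is at most $C\delta\,(1+\sum_{j\le2^N}1/j)\le CN\delta$.
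\end{proof}

\begin{lemma}[Two Labelers]\label{lem:two}
Let $\varepsilon>0$, and let $g\colon\Theta^2\to\R^d$ have a range of diameter at most $D$. Suppose that for all $x,x',y,y'\in\Theta$,
\[
\ip x{g(x,y)-g(x',y)}\ge-\varepsilon,
\qquad
\ip y{g(x,y)-g(x,y')}\ge-\varepsilon .
\]
Then there is $b\in\Theta$ such that for all $\theta\in\Theta$,
\[
\big|\ip\theta{g(\theta,\theta)-g(\theta,b)-g(-b,\theta)+g(-b,b)}\big|
\le C\sqrt{\varepsilon BD}\,\log\!\Big(e+\frac{BD}\varepsilon\Big).
\]
\end{lemma}

\begin{proof}
By rescaling, we may assume $B=2$ and $D=1$. The left side is at most $4$, so we may also assume $\varepsilon\le(\pi/4)^2$. Choose $N\ge1$ such that $\delta=2^{-N}\pi/2$ satisfies $\sqrt\varepsilon\le\delta<2\sqrt\varepsilon$. Let $K$ be the closure of the range of $g$. Changing the two arguments one after the other gives
\begin{equation}\label{eq:diag}
\ip y{g(y,y)}\ge h_K(y)-2\varepsilon\qquad\text{for all }y\in\Theta.
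\end{equation}

\textbf{Choice of $b$.}
Let $z_+,z_-\in K$ attain the diameter $D_0\le1$ of $K$. We may assume $D_0>0$, and we set $b=(z_+-z_-)/D_0$. For $z\in K$ and $v=z-z_+$, expanding $\norm{z-z_-}^2\le D_0^2$ gives $\norm v^2\le-2D_0\ip bv$. Hence
\begin{equation}\label{eq:cap}
\norm v^2\le-2\ip bv .
\end{equation}
Let $s\ge\sqrt\varepsilon$, and let $x,y\in\Theta$ be within distance $s$ of $b$. For $v=g(y,y)-z_+$, inequality~\eqref{eq:diag} gives $\ip yv\ge-2\varepsilon$. By~\eqref{eq:cap}, $\norm v^2\le4s^2+2s\norm v$, so $\norm v\le4s$. For $v'=g(x,y)-z_+$, we then have
\[
\ip x{v'}\ge\ip xv-\varepsilon\ge\ip yv-2s\norm v-\varepsilon\ge-11s^2 .
\]
By~\eqref{eq:cap} again, $\norm{v'}^2\le22s^2+2s\norm{v'}$. Therefore
\begin{equation}\label{eq:near}
\norm{g(x,y)-z_+}\le6s .
\end{equation}
The same holds with $-b$ and $z_-$ in place of $b$ and $z_+$.

\textbf{Reduction to the plane.}
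Let $\theta$ be a unit vector, not necessarily orthogonal to $b$. Put $x(\alpha)=\theta\cos\alpha+b\sin\alpha\in\Theta$ and
\[
G(\alpha,\beta)=\big(\ip\theta{g(x(\alpha),x(\beta))},\ \ip b{g(x(\alpha),x(\beta))}\big).
\]
Then~\eqref{eq:IC} holds because $\varepsilon\le\delta^2$, and both coordinates of $G$ have oscillation at most $1$. The map $x(\cdot)$ is $2$-Lipschitz and $x(\pm\pi/2)=\pm b$. So~\eqref{eq:near} with $s=2r$ gives the required bound $24r$ at the agreeing poles. Lemma~\ref{lem:planar} now proves the claim for unit $\theta$.

As functions of $\theta\in\Theta$, each of $\ip\theta{g(\theta,\theta)}$, $\ip\theta{g(\theta,b)}$ and $\ip\theta{g(-b,\theta)}$ is within $2\varepsilon$ of a support function. The expression in the lemma is therefore within $6\varepsilon$ of a positively homogeneous function, and the bound extends to all of $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
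Let $L=\lceil\log_2k\rceil$. Add dummy labelers, who are ignored and have $\varepsilon_i=0$, until there are $2^L$ labelers. For a set $S$ of labelers, $\theta_S$ denotes the profile in which all members of $S$ have parameter $\theta$.

For $\ell=0,\dots,L$, we construct a partition of the labelers into $2^\ell$ blocks of equal size, a profile $c^S$ of the labelers outside each block $S$, and a vector $v_\ell$. They define
\[
F_\ell(\theta)=v_\ell+\sum_Sz(\theta_S,c^S),
\]
and we maintain the invariant
\begin{equation}\label{eq:inv}
|\ip\theta{F_\ell(\theta)}-W(\theta)|\le\ell E\quad\text{for all }\theta\in\Theta,
\qquad
E=C_2\sqrt{\lambda BD}\,\log\!\Big(e+\frac{BD}\lambda\Big).
\end{equation}
Here $C_2$ is an absolute constant such that $E$ bounds the error in Lemma~\ref{lem:two} for $\varepsilon=\lambda$ and diameter $5D$. We choose $C_0$ so that $LE\le\Delta$. For $\ell=0$, there is one block and $v_0=0$.

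Given level $\ell<L$, split each block $S$ into halves $S'$ and $S''$, and put
\[
g(x,y)=v_\ell+\sum_Sz(x_{S'},y_{S''},c^S).
\]
If one labeler $i$ switches from any parameter to $x$, the inner product of the outcome with $x$ decreases by at most $\varepsilon_i$. Each labeler belongs to exactly one block. Switching the labelers one at a time therefore shows that $g$ satisfies the incentive inequalities of Lemma~\ref{lem:two} with $\varepsilon=\lambda$. It also shows that, for all $x,y,\theta\in\Theta$,
\[
\ip\theta{g(x,y)}\le\ip\theta{F_\ell(\theta)}+\lambda\le h_Z(\theta)+\Delta+\lambda\le h_Z(\theta)+2BD .
\]
So the range of $g$ lies in $Z+2D\ball$ and has diameter at most $5D$. Take $b$ from Lemma~\ref{lem:two} and set
\[
F_{\ell+1}(\theta)=g(\theta,b)+g(-b,\theta)-g(-b,b).
\]
This has the required form, with $c^{S'}=(b_{S''},c^S)$, $c^{S''}=((-b)_{S'},c^S)$ and $v_{\ell+1}=2v_\ell-g(-b,b)$. Since $g(\theta,\theta)=F_\ell(\theta)$, the invariant~\eqref{eq:inv} holds at level $\ell+1$.

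At level $L$ the blocks are singletons. Let $z_0$ be the sum of $v_L$ and the constant terms of the dummy labelers. Then~\eqref{eq:inv} is claim (b). Claim (a) is Definition~\ref{def:sp} at the profile $(\theta,c^i)$. Together they give
\begin{equation}\label{eq:sandwich}
W(\theta)-\Delta\ \le\ \ip\theta{z_0}+\sum_ih_{Z_i}(\theta)\ \le\ W(\theta)+\Delta+\lambda\ \le\ h_Z(\theta)+2\Delta
\end{equation}
for all $\theta\in\Theta$, which implies (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}

\begin{proof}
\textbf{Part (a).}
Singleton shares show that $\ksplit(\Zc)\le BD$, so we may assume $\Delta\le BD$ and apply Theorem~\ref{thm:main}. By~\eqref{eq:sandwich}, the sets $z_0+Z_1,Z_2,\dots,Z_k$ form a split with $B\zeta=\eta(\Zc)+2\Delta$. Since $\lambda\le\Delta$, it remains to prove that $\cov_i(Z_i)\le4\varepsilon_i$.

Let $v\in Z_i-Z_i$ attain $\cov_i(Z_i)$, which we may assume to be positive, and put $\theta=\Lambda_i^{-1}v/\norm v_{\Lambda_i^{-1}}$. Then $\norm\theta_{\Lambda_i}=1$, so $\pm\theta\in\Theta$ and $\sum_j\ip\theta{x_{ij}}^2\le1$. The width $w=h_{Z_i}(\theta)+h_{Z_i}(-\theta)$ satisfies $w\ge\ip\theta v=\cov_i(Z_i)$.

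The KL divergence between Bernoulli variables with means $\sig(t)$ and $\sig(-t)$ is $t\tanh(t/2)\le t^2/2$. By Pinsker's inequality, the laws of labeler $i$'s label vector $o$ under $\theta$ and $-\theta$ are within total variation $1/2$. Reporting a fixed vector $o$ is a strategy, so $z_i(o)\in Z_i$. The points $z_i(\pm\theta)$ are the expectations of $z_i(o)$ under these two laws. With Theorem~\ref{thm:main}(a), we obtain
\[
w-2\varepsilon_i\le\ip\theta{z_i(\theta)-z_i(-\theta)}\le w/2 .
\]
Hence $\cov_i(Z_i)\le w\le4\varepsilon_i$.

\textbf{Part (b).}
We first bound the estimation error as in~\citep{zhu2023}. Let labeler $i$ be truthful with parameter $\theta$, let $\mathcal L$ be the negative log-likelihood of her labels, and let $v=\hat\theta_i-\theta$. On $\Theta$ we have $\nabla^2\mathcal L\succeq\gamma n\Sigma_i$. Since $\mathcal L(\hat\theta_i)\le\mathcal L(\theta)$ and $\norm v_2\le2B$,
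\[
\norm v_{\Lambda_i}^2\le v^\top n\Sigma_iv+4\le\frac2\gamma\norm{\nabla\mathcal L(\theta)}_{\Lambda_i^{-1}}\norm v_{\Lambda_i}+4 .
\]
Thus $\norm v_{\Lambda_i}\le\frac2\gamma\norm{\nabla\mathcal L(\theta)}_{\Lambda_i^{-1}}+2$. The gradient has mean zero and covariance at most $n\Sigma_i/4$, so $\E\norm{\nabla\mathcal L(\theta)}^2_{\Lambda_i^{-1}}\le d/4$. As $\gamma\le1/4$, we get $\E\norm v_{\Lambda_i}\le\sqrt d/\gamma+2\le\Gamma$. If $z^*$ maximizes $\ip\theta\cdot$ over $K_i$, then
\begin{equation}\label{eq:share}
h_{K_i}(\theta)-\E\ip\theta{\hat z_i}\le\E\ip{\theta-\hat\theta_i}{z^*-\hat z_i}\le\Gamma\cov_i(K_i).
\end{equation}

For any reported labels, the final projection moves $\sum_j\hat z_j$ by at most $\zeta$, and it does not move it at all if $\sum_jK_j\subseteq Z$. Labeler $i$ affects this sum only through $\hat z_i\in K_i$. So~\eqref{eq:share} gives the bounds on $\varepsilon_i$. Summing~\eqref{eq:share} over $i$ and using $\sum_ih_{K_i}\ge h_{\Zc}-B\zeta$ on $\Theta$ gives the bound on $\eta(\Zc)$.
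\end{proof}

\subsection{Proof of Proposition~\ref{prop:sqrt}}

\begin{proof}
In this proof, subscripts on vectors denote coordinates. There is one state. The actions are pairs $(x,y)$ of unit vectors in $\R^2$, with features
\[
\phi(x,y)=(x_1+y_1+\delta x_2y_2,\ x_2,\ y_2).
\]
The set $Z$ is their convex hull, and its diameter is at most $6$. Labeler~1 compares actions with $y=(1,0)$, and labeler~2 compares actions with $x=(1,0)$. We choose the comparisons so that $V_1=\mathrm{span}(e_1,e_2)$ and $V_2=\mathrm{span}(e_1,e_3)$, and repeat each of them many times. The algorithm estimates $p=(\theta_1,\theta_2)$ from labeler~1 and $(\theta_1,\theta_3)$ from labeler~2 by maximum likelihood. It normalizes the estimates to unit vectors $\hat x$ and $\hat y$, arbitrarily if an estimate is zero, and outputs $(\hat x,\hat y)$.

\textbf{Incentives and suboptimality.}
For fixed $y$, the return $\ip\theta{\phi(x,y)}$ equals $\ip{p+v}x$ plus a constant, where $v=(0,\delta\theta_1y_2)$ and $\norm v\le\delta\norm p$. If $p=0$, labeler~1 is indifferent. Otherwise, let $\bar x=p/\norm p$. Then
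\[
\norm{p+v}-\ip{p+v}{\bar x}\le\frac{\norm v^2}{2\norm p}\le\frac{\delta^2}2 .
\]
Replacing $\bar x$ by $\hat x$ costs at most $2\norm p\,\E\norm{\hat x-\bar x}\le4\,\E\norm{\hat p-p}$. By the estimation bound in the preceding proof, this is at most $\delta^2/2$ for large $n$, uniformly in $\theta$. So for every $y$, the truthful $\hat x$ is within $\delta^2$ of the best $x$ in expectation. The same holds for labeler~2, and hence $\lambda\le2\delta^2$. Applying the two bounds in succession gives $\eta(Z)\le2\delta^2$. In the same way, the exact directions $(\bar x,\bar y)$ have a return within $\delta^2$ of $h_Z(\theta)$.

\textbf{Split coverage.}
For signs $s,s'\in\{\pm1\}$, let $\theta^{s,s'}=(1,s,s')/\sqrt3$, and define
\[
T(K)=\sum_{s,s'}ss'\,h_K(\theta^{s,s'}).
\]
The functional $T$ is additive under Minkowski sums and invariant under translations. At $\theta^{s,s'}$, the return of $(\bar x,\bar y)$ is $(2\sqrt2+\delta ss'/2)/\sqrt3$. Therefore
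\[
T(Z)\ge2\delta/\sqrt3-2\delta^2\ge4\delta/5 .
\]
Now consider any split of $Z$. Since $\norm{e_3}_{\Lambda_1}=1$, the third coordinate varies by at most $\cov_1(K_1)$ on $K_1$. Translating $K_1$ to contain the origin and pairing the terms $s'=\pm1$ gives $|T(K_1)|\le4\cov_1(K_1)$. Likewise $|T(K_2)|\le4\cov_2(K_2)$. Hence $T(Z)\le4\big(\zeta+\cov_1(K_1)+\cov_2(K_2)\big)$, and $\ksplit(Z)\ge\delta/5$.

Finally, suppose that Theorem~\ref{thm:main}(b) held with an error $\Delta'$ in place of $\Delta$. The proof of Theorem~\ref{thm:split}(a) would give $\ksplit(Z)\le\eta(Z)+\Delta'+5\lambda$. In this example, that forces $\Delta'\ge\delta/5-12\delta^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iff}}

\begin{proof}
Suppose that $z_0$ and the sets $K_i\subseteq V_i$ exist. Then $z_0+K_1,K_2,\dots,K_k$ is a split with zero slack, and $\cov_i(K_i)\to0$. Since the features are bounded, $\gamma$ is bounded away from zero. Theorem~\ref{thm:split}(b) shows that $\Zc$ is strategyproofly learnable.

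Conversely, take algorithms with $\lambda\to0$ and $\eta(\Zc)\to0$. Then $\Delta\to0$, and Theorem~\ref{thm:main} applies for large $n$. If $\xi\in\Theta$ is orthogonal to $V_i$, the parameters $\xi$ and $-\xi$ induce the same label distribution for labeler $i$, so $z_i(\xi)=z_i(-\xi)$. By Theorem~\ref{thm:main}(a),
\[
h_{Z_i}(\xi)+h_{Z_i}(-\xi)\le2\varepsilon_i .
\]
The sets $Z_i$ lie in $Z$, and $z_0$ is bounded by Theorem~\ref{thm:main}(c). Along a subsequence they all converge. The limit of $Z_i$ has zero width in every direction orthogonal to $V_i$, so it is a translate of a compact convex set $K_i\subseteq V_i$. We absorb the translations into $z_0$. Passing to the limit in~\eqref{eq:sandwich} gives $h_{\Zc}\le h_{z_0+K_1+\dots+K_k}\le h_Z$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mdp}}

\begin{proof}
For every reward, some policy is optimal from all initial states simultaneously. Comparing support functions gives $Z=\sum_s\rho(s)Z(s)$. If every $Z(s)$ is a translate of a subset of some $V_i$, we group these summands by labeler and apply Corollary~\ref{cor:iff}.

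Conversely, let $Z=z_0+\sum_iK_i$ with $K_i\subseteq V_i$, and fix an initial state $s$.

\textbf{Some share takes part in the first action.}
Write $\theta=(t,\theta')$, where $t=(\theta(s,a))_a$ collects the rewards at $s$. The optimal action values at $s$ have the form $Q_\theta(s,a)=t_a+c_a(\theta')$. Let $y$ be the vector of these values. Then $h_Z(\theta)$ equals $\rho(s)\max_ay_a$ plus a function of $\theta'$.

Fix $\theta'$. The functions $h_{K_i}$ are convex in $y$, and their sum is affine on each cone $\{y:y_a=\max_by_b\}$. So each $h_{K_i}$ is affine on each cone. Fix $i$, and let $g_a$ be its gradient on the cone of $a$. The cones of $a$ and $a'$ share a facet, so $g_a-g_{a'}=\mu_{aa'}(e_a-e_{a'})$ for some scalar $\mu_{aa'}$. Summing around any triple of actions shows that all these scalars are equal. Therefore
\begin{equation}\label{eq:form}
h_{K_i}(t,\theta')=\mu_i\max_ay_a+\ip{g^i}y+f_i(\theta').
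\end{equation}
The scalar $\mu_i$ and the vector $g^i$ do not depend on $\theta'$. Indeed, replacing $t$ by $\tau t$, dividing by $\tau$ and letting $\tau\to\infty$ gives $h_{K_i}(t,0)=\mu_i\max_at_a+\ip{g^i}t$, which determines both. Moreover $\sum_i\mu_i=\rho(s)>0$. From now on, fix $i$ with $\mu_i>0$.

\textbf{Its owner can compare all first actions.}
Let $\xi\perp V_i$, so that $h_{K_i}(\theta+\xi)=h_{K_i}(\theta)$ for all $\theta$. By~\eqref{eq:form}, the difference
\[
\max_aQ_{\theta+\xi}(s,a)-\max_aQ_\theta(s,a)
\]
does not depend on $t$. Letting each $t_a$ tend to infinity in turn shows that $Q_{\theta+\xi}(s,a)-Q_\theta(s,a)$ is the same for all actions $a$.

Let $z(s',a,\pi)$ denote the occupancy obtained by starting at $s'$, taking action $a$, and then following a deterministic policy $\pi$. Given $\pi$, choose $\theta'$ to give reward $1$ to the actions of $\pi$ and $0$ to all others. For small $\xi$, the policy $\pi$ is the optimal continuation under both $\theta$ and $\theta+\xi$. So $\ip\xi{z(s,a,\pi)}$ does not depend on $a$, and therefore
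\begin{equation}\label{eq:first}
z(s,a,\pi)-z(s,a',\pi)\in V_i\qquad\text{for all }a,a',\pi .
\end{equation}

\textbf{Its owner covers all later decisions.}
Let $s'$ be a state at step $h>1$ that is reachable from $s$, and take $a,a',\pi_0$ from Assumption~\ref{ass:first}. Let $\pi$ be any deterministic policy. For an action $b$, let $\pi^b$ follow $\pi_0$ before step $h$, take $b$ at $s'$, and follow $\pi$ elsewhere. Subtracting the vectors~\eqref{eq:first} for $\pi^b$ and $\pi^{b'}$ gives
\[
\big(\Pr(s'\mid s,a,\pi_0)-\Pr(s'\mid s,a',\pi_0)\big)\,\big(z(s',b,\pi)-z(s',b',\pi)\big)\in V_i .
\]
The scalar factor is nonzero. Thus $z(s',b,\pi)-z(s',b',\pi)\in V_i$ for every state $s'$ reachable from $s$, including $s$ itself. Changing a deterministic policy at one state changes its occupancy from $s$ by a multiple of such a vector, or not at all. Since $Z(s)$ is the convex hull of the occupancies of deterministic policies, $Z(s)-Z(s)\subseteq V_i$.
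\end{proof}

\subsection{Proof of Theorem~\ref{thm:interactive}}

We use Markov's inequality for polynomials: if a real polynomial of degree at most $N$ is bounded by $A$ in absolute value on $[0,p_0]$, then its derivative is bounded by $2N^2A/p_0$ on this interval.

\begin{proof}
Let $N=\lceil\log_2(2k)\rceil$ and $t=\lfloor\min(m/q,1/\Delta)\rfloor$. If $t<N$, then $N(q/m+\Delta)>1$ and there is nothing to prove. So assume $t\ge N$. Then $\Delta\le1$ and Theorem~\ref{thm:main} applies. We also have $\Delta\sqrt t\le1$, and $\lambda\sqrt t\le\Delta$ because $\lambda\le\Delta^2$.

For $T\subseteq[m]$, let $\theta^T=\one_T/\sqrt t$ and define
\[
\Phi(T)=\Big\langle\one_T,\ z_0+\sum_iz_i(\theta^T)\Big\rangle .
\]
This is well defined even when $\theta^T\notin\Theta$, since every vector defines a BT strategy. Let $f(p)=\E\,\Phi(T)$, where $T$ contains each action independently with probability $p$. Then $f$ is a polynomial. Put $p_0=t/(8m)$.

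\textbf{The derivative at zero is large.}
Apply Theorem~\ref{thm:main}(a) at $e_a/\sqrt t$ and then Theorem~\ref{thm:main}(b) at $e_a$. This gives
\[
\Phi(\{a\})\ge\Big\langle e_a,\ z_0+\sum_iz_i(e_a)\Big\rangle-\lambda\sqrt t\ge W(e_a)-2\Delta .
\]
Since $\Phi(\emptyset)=0$, we obtain
\begin{equation}\label{eq:deriv}
f'(0)=\sum_a\Phi(\{a\})\ge m\,(\overline W-2\Delta).
\end{equation}

\textbf{The polynomial is bounded on $[0,p_0]$.}
If $|T|\le t$, then $\theta^T\in\Theta$ and $\sqrt t\,W(\theta^T)\in[0,1]$. Theorem~\ref{thm:main}(b) gives $|\Phi(T)|\le1+\Delta\sqrt t\le2$. Applied at the points $e_a$, it also shows that each coordinate of $z_0$ has absolute value at most $k+1$. Hence $|\Phi(T)|\le3k|T|$ for all $T$. For $p\le p_0$,
\[
\E\big[|T|\,\one\{|T|>t\}\big]=pm\,\Pr\big(\mathrm{Bin}(m-1,p)\ge t\big)\le\frac t8\Big(\frac e8\Big)^t\le2^{-t}\le\frac1{2k}.
\]
Therefore $|f|\le4$ on $[0,p_0]$.

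\textbf{The polynomial is close to one of degree $N$.}
Write $f(p)=p\,\ip{\one_{[m]}}{z_0}+\sum_if_i(p)$, where $f_i(p)=\E\ip{\one_T}{z_i(\theta^T)}$. Thus $f_i(p)$ is the probability that an action drawn from the output policy lies in $T$, when labeler $i$ has parameter $\theta^T$ and the others are phantoms.

Fix all random seeds: those of the algorithm, of the BT answers, and of the final draw of an action. The phantoms do not depend on $T$, and labeler $i$'s answers depend only on which of the actions shown to her lie in $T$. So the event is decided by a decision tree that reads at most $q+1$ coordinates of $\one_T$. Its probability is a sum of terms $p^j(1-p)^l$, one for each accepting leaf. For complex $p$ with $|p|\le1/(q+1)$, induction on the depth bounds the modulus of this sum by
\[
(|p|+|1-p|)^{q+1}\le e^2 .
\]
Averaging over the seeds gives the same bound for $f_i$. By Cauchy's estimate, the coefficient of $p^j$ in $f_i$ has absolute value at most $e^2(q+1)^j$.

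Let $\tilde f$ be the truncation of $f$ to degree $N$. Since $(q+1)p_0\le1/2$, we have $|f-\tilde f|\le ke^22^{-N}\le4$ on $[0,p_0]$. So $|\tilde f|\le8$ there, and Markov's inequality gives
\[
f'(0)=\tilde f'(0)\le16N^2/p_0=128N^2m/t .
\]
Combining this with~\eqref{eq:deriv} and $1/t\le2(q/m+\Delta)$ yields $\overline W\le2\Delta+256N^2(q/m+\Delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pooled}}

\begin{proof}
Show labeler $i$ two independent, uniformly random actions $a_i$ and $a_i'$. Let
\[
S_a=\frac mk\,\big|\{i:\ a_i=a\text{ and labeler }i\text{ prefers the first action}\}\big|,
\]
and output $\pi(a)\propto\exp(\beta S_a)$ with $\beta=20\log m$.

Suppose that all labelers have parameter $e_{a^*}$. For every $a\ne a^*$, we have $\E S_{a^*}-\E S_a=\sig(1)-1/2>1/5$. For $k\ge Cm\log m$, Chernoff's bound shows that all scores are within $1/20$ of their means with probability at least $1-1/m$. On this event, $\pi(a^*)\ge1-me^{-\beta/10}=1-1/m$. Hence $\overline W\ge1-2/m$.

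For the incentives, let $\pi^0$ be the policy computed without labeler $i$'s label. It is independent of $a_i$, whatever strategies the others use. Her label either leaves $\pi^0$ unchanged or multiplies the weight of $a_i$ by $e^{\beta m/k}$. This factor is at most $1+2\beta m/k$, because $k\ge\beta m$. The two possible outputs therefore differ by at most $2(\beta m/k)\,\pi^0(a_i)$ in total variation, and this bound has expectation $2\beta/k$. Any two rewards differ by at most $2$, so $\varepsilon_i\le4\beta/k$ and $\lambda\le80\log m$.
\end{proof}

\end{document}
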